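# Stable color hallucinations approximating every neutral mode in a neural field model of primary visual cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Faugeras–Song–Veltz neural field model of space and color in the visual area V1, with a logistic activation function and a balanced difference of Gaussians as spatial kernel. Its neutral modes at the onset of hallucinations are parametrized by the complex solutions of the planar Helmholtz equation. Stability is usually expected to single out a few symmetric ones. We prove that, when the parameters are allowed to vary, it can fail to exclude any. We construct a sequence of small, nonlinearly stable stationary solutions which, once their amplitude is normalized, approximate every neutral mode on arbitrarily large discs. Seen from a random point, they converge in law to Berry's random wave. We do this in two settings. In the first, the connectivity is fixed and exactly color opponent, only the gain, the threshold and the spatial period vary, and perturbations have the same period as the solution. The mechanism is that a nonresonant superposition of any number of waves becomes stable just past its saddle-node. In the second, the cortex is the whole plane, the color kernel lies in an explicit open set, and the inhibitory surround becomes wide. There the solutions are quasiperiodic and attract all perturbations that are small in $L^2\cap L^\infty$.

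## 1. Introduction

Since the work of Ermentrout and Cowan [10], geometric visual hallucinations have been interpreted as stationary patterns created by a Turing instability of the visual area V1. The linear theory fixes their wavelength and leaves their shape open, because every superposition of plane waves of the critical wavelength is neutral. It falls to the nonlinearity to extract a short list of shapes from this infinite-dimensional space. In practice one imposes a lattice, finds symmetric planforms with the Equivariant Branching Lemma (EBL), and keeps the stable ones [6, 8].

Faugeras, Song and Veltz [11] carried this program over to color, building on [20]. In their simulations, stripes were the only stable planforms as long as the bifurcation was supercritical. After raising the threshold of the neurons, they saw spots become stable next to a saddle-node. They conjectured that the EBL is a good guide to the existence of patterns and a poor guide to their stability. This leaves open which shapes a stable hallucination can have.

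We show that, locally and up to an arbitrarily small error, it can have the shape of any neutral mode (Theorem 1). The solutions have small amplitude, and the parameters are tuned according to the accuracy required. There are two constructions.

The first takes place on a periodic cortex, with any fixed, exactly opponent connectivity. We find that the stabilization of spots is the case $N=2$ of a general phenomenon: for every $N\ge2$, a nonresonant superposition of $N$ waves is stable in an explicit window which begins at its saddle-node (Theorem 2). The second needs no periodicity. For an open set of color kernels and a sufficiently wide inhibitory surround, we construct quasiperiodic solutions with any number $N\geq3$ of waves which are nonlinearly stable on the whole plane (Theorem 3).

The article is organized as follows. Section 2 recalls the model and Section 3 its neutral modes. Section 4 states the main result. Sections 5 and 6 construct the stable solutions on a periodic cortex and on the plane. Section 7 describes their shapes and completes the proof. In Section 8 we compare with earlier work and discuss the limits of the result.

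## 2. The model

The cortex $\Omega_s$ is either the plane or a torus $\mathbb R^2/l\mathbb Z^2$. A color is a point $c=(\varrho,\varphi)$ of $\Omega_c=[0,1]\times\mathbb R/2\pi\mathbb Z$, where $\varrho$ is the squared saturation and $\varphi$ the hue. All tori, and $\Omega_c$, carry their uniform probability measure. The membrane potential satisfies

$$\partial_tV=-V+W\,\mathrm{Sig}(\gamma V-\varepsilon),\qquad \mathrm{Sig}(x)=\frac1{1+e^{-x}},\tag{1}$$

with gain $\gamma>0$ and threshold $\varepsilon$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $(\cdot,\cdot)_c$ for the product in the color variable alone. The letters $C,c_0$ denote positive constants that may change from line to line.

### 2.1. Connectivity kernel

As in [11], $W=W_s\otimes W_c$ and $W_c=W_m\otimes W_a$. The operator $W_s$ is the convolution over $\mathbb R^2$ with the balanced Mexican hat

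$$w_s(r)=\mu_se^{-|r|^2/2\alpha_s^2}-\nu_se^{-|r|^2/2\beta_s^2},\qquad \alpha_s<\beta_s,\quad \mu_s\alpha_s^2=\nu_s\beta_s^2 .$$

Functions on a torus are regarded as periodic functions on the plane. The operator $W_m$ has kernel $\frac12e^{-\xi_c|\varrho-\varrho'|}$, and $W_a$ is the periodic convolution with

$$w_a(\varphi)=\mu_ce^{-\alpha_c|\varphi|}-\nu_ce^{-\beta_c(\pi-|\varphi|)},\qquad|\varphi|\le\pi .$$

All these parameters are positive. Whenever we perturb them, we keep $w_s$ balanced.

A function is called *even* or *odd* according to its parity under the exchange $\varphi\mapsto\varphi+\pi$ of opponent colors. The operator $W$ preserves this parity.

### 2.2. The activity variable and well-posedness

Put $s=\mathrm{Sig}'(-\varepsilon)=1/(2+2\cosh\varepsilon)$, so that choosing $s\in(0,\frac14)$ amounts to choosing $\varepsilon>0$. Define the activity

$$a=s^{-1}\big(\mathrm{Sig}(\gamma V-\varepsilon)-\mathrm{Sig}(-\varepsilon)\big).$$

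Then $\gamma V=G(a)$, where $G$ is analytic and increasing, and

$$G(a)=a+g_2a^2+g_3a^3+\cdots,\qquad 2g_2^2=\tfrac12(1-4s),\qquad g_3-2g_2^2=s-\tfrac16 .$$

Since $W$ annihilates constants, (1) becomes

$$\partial_tG(a)=-F(a),\qquad F(a)=G(a)-\mathcal Wa,\qquad\mathcal W=\gamma sW.\tag{2}$$

A stationary solution satisfies $V=sWa$. Uniform estimates on $a$ therefore give uniform estimates on $V$ and $\nabla_rV$.

Let $V_*$ be a bounded stationary solution, with activity $a_*$. The equation for $V-V_*$ is globally Lipschitz in $L^2\cap L^\infty$, hence well posed. The operator $W$ maps $L^2$ and $L^4$ to $L^\infty$, so for $q=2,4$,

$$\|V(t)-V_*\|_\infty\le e^{-t}\|V(0)-V_*\|_\infty+C\int_0^te^{t'-t}\|a(t')-a_*\|_{L^q}\,dt'.\tag{3}$$

## 3. The spectrum of $W$ and the neutral modes

The symbol $\hat w$ of $W_s$ is a positive multiple of $e^{-\alpha_s^2|\xi|^2/2}-e^{-\beta_s^2|\xi|^2/2}\ge0$. As a function of $|\xi|$ it has a unique maximum, which is nondegenerate. We choose the unit of length so that this maximum is at $|\xi|=1$. With $R=\beta_s^2/\alpha_s^2$,

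$$\frac{\hat w(\xi)}{\hat w(1)}=R^{\frac{1-|\xi|^2}{R-1}}\;\frac{1-R^{-|\xi|^2}}{1-R^{-1}} .\tag{4}$$

The operator $W_m$ is compact and positive definite [11]. Its kernel is positive, so its largest eigenvalue $\lambda_*$ is simple and has a positive eigenfunction $E$. We normalize it by $\int_0^1E^2=2$. The eigenvalue of $W_a$ on $e^{\pm in\varphi}$ is

$$h_n=\mu_c\chi_n(\alpha_c)-(-1)^n\nu_c\chi_n(\beta_c),\qquad\chi_n(\alpha)=\frac{\alpha\,(1-(-1)^ne^{-\pi\alpha})}{\pi(\alpha^2+n^2)} .$$

In particular $|h_n|<h_1$ for $n\ge2$. We work under one of two hypotheses.

**Hypothesis A (exact opponency).** $\mu_c=\nu_c$ and $\alpha_c=\beta_c$. Then $W$ annihilates even functions.

**Hypothesis B.** $0<h_0<h_1$ and $h_2>0$.

Hypothesis B is an open condition. It holds, for example, if $\alpha_c=\beta_c$ and $\nu_c$ is slightly smaller than $\mu_c$.

For $\zeta\in\mathbb C$ we write

$$[\zeta](c)=E(\varrho)\,\mathrm{Re}(\zeta e^{-i\varphi}).$$

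This function peaks at the hue $\arg\zeta$. Under either hypothesis, $\zeta\mapsto[\zeta]$ is a real-linear isometry from $\mathbb C$ onto the top eigenspace of $W_c$. The top of the spectrum of $W$ on the plane is $\lambda=\hat w(1)h_1\lambda_*$, and $V=0$ loses stability at $\gamma s\lambda=1$. The *neutral modes* are the functions

$$[\zeta(r)](c),\qquad\zeta:\mathbb R^2\to\mathbb C,\qquad\Delta\zeta+\zeta=0 .$$

They do not depend on $R$.

## 4. Stable stationary solutions and their local shapes

We call a stationary solution *stable* if it is Lyapunov stable for (1) in the norm of $(L^2\cap L^\infty)(\Omega_s\times\Omega_c)$. No symmetry is imposed on the perturbations.

Let $\mathcal F$ be the space of functions on $\mathbb R^2\times\Omega_c$ that are continuous together with their gradient in $r$, with the topology of locally uniform convergence of both. *Berry's random wave* [2] is the centered complex Gaussian field $\zeta_B$ with

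$$\mathbb E\,\zeta_B(r)\overline{\zeta_B(r')}=J_0(|r-r'|),\qquad \mathbb E\,\zeta_B(r)\zeta_B(r')=0 .$$

For a periodic or quasiperiodic $V$, the *law of $V$* is the limiting law of $V(r_0+\cdot,\cdot)$ when $r_0$ is uniform in a growing disc.

**Theorem 1.** *Consider either of the following situations.*

*(a) The connectivity is fixed and satisfies Hypothesis A. The cortex is a torus. Its period $l$, the gain and the threshold may depend on $m$.*

*(b) The color kernel is fixed and satisfies Hypothesis B. The cortex is the plane. The ratio $R$, the gain and the threshold may depend on $m$.*

*Then these parameters can be chosen so that (1) has stable stationary solutions $V_m$, with $\|V_m\|_\infty\to0$, and there are numbers $\delta_m>0$ such that:*

1. *The law of $\delta_m^{-1}V_m$ converges weakly in $\mathcal F$ to that of $[\zeta_B]$.*
2. *For every neutral mode and every neighborhood $\mathcal O$ of it in $\mathcal F$, there is $p_0>0$ such that, for all large $m$, the points $r_0$ with $\delta_m^{-1}V_m(r_0+\cdot,\cdot)\in\mathcal O$ have lower density at least $p_0$.*

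**Remark.** One sequence serves for all neutral modes. Each $V_m$ also survives, as a nearby stable solution, on an open set of parameters of the model.

## 5. Stable planforms on a periodic cortex

### 5.1. The averaged energy

Let $2\le N\le N'$, and let $\langle\cdot\rangle$ denote the mean over independent angles $\theta_1,\dots,\theta_{N'}$. On the complex span $\mathcal K$ of the functions $e^{\pm i\theta_j}$ consider

$$\mathcal E_0(\zeta)=\langle\Psi(|\zeta|^2)\rangle,\qquad\Psi(x)=\nu x-x^2+x^3.\tag{5}$$

It is invariant under translations of the angles and rotations of the hue. For $\omega>4-3N$ put

$$t=3N-4+\omega,\qquad P=(2N-1)t-\tfrac12(6N^2-9N+4).$$

We consider two families of planforms:

$$\begin{aligned}&\text{rotating:}&&\zeta_0=\sqrt I\,\textstyle\sum_{j\le N}e^{i\theta_j},&&I=1/(3t),&&\nu=6I^2P,\\&\text{standing:}&&\zeta_0=\sqrt{2I}\,\textstyle\sum_{j\le N}\cos\theta_j,&&I=1/(5t),&&\nu=15I^2P.\end{aligned}\tag{6}$$

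**Proposition 1.** *Both planforms are critical points of $\mathcal E_0$. The Hessian is nonnegative, with kernel equal to the tangent space of the symmetry orbit, if and only if*

$$0<\omega<\frac{2N}{2N-1}.\tag{7}$$

*Proof.* Put $\omega'=2N-(2N-1)\omega$. The quadratic part of $\mathcal E_0(\zeta_0+v)$ is

$$Q(v)=\big\langle\Psi'(|\zeta_0|^2)|v|^2+2\Psi''(|\zeta_0|^2)(\mathrm{Re}\,\bar\zeta_0v)^2\big\rangle .$$

Averaging over $\theta_j$, $j>N$, shows that these inactive modes do not appear in the first variation and decouple in $Q$.

*Rotating planform.* It is fixed by the symmetries $\zeta(\theta)\mapsto e^{-i\vartheta}\zeta(\theta+\vartheta\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Hence the modes $e^{-i\theta_j}$ do not appear in the first variation either, and they decouple from the modes $e^{i\theta_j}$.

If $\zeta$ is a combination of the $e^{i\theta_j}$, $j\le N$, with squared moduli $I_j$, and $p_k=\sum I_j^k$, then

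$$\mathcal E_0=\nu p_1-(2p_1^2-p_2)+(6p_1^3-9p_1p_2+4p_3).$$

The gradient at $I_j=I$ vanishes when $\nu=(4N-2)I-3(6N^2-9N+4)I^2$, which is (6). The Hessian in the $I_j$ is

$$(2-18NI+24I)\,\mathrm{Id}+(36(N-1)I-4)\,\mathbf 1\mathbf 1^T=6I\omega\,\mathrm{Id}+12I(1-\omega)\mathbf 1\mathbf 1^T .$$

Its eigenvalues are $6I\omega$ and $6I\omega'$.

On the remaining modes, $Q(v)=\langle(\nu-4|\zeta_0|^2+9|\zeta_0|^4)|v|^2\rangle$. The diagonal entries of this form equal $6I^2(2-\omega)$. The only other entries couple two modes $e^{-i\theta_j}$ with $j\le N$, and equal $-4I+36(N-1)I^2=12I^2(1-\omega)$. The eigenvalues are thus $6I^2\omega$ and $6I^2\omega'$, together with $6I^2(2-\omega)$ for inactive modes.

*Standing planform.* Let $S=\sqrt2\sum_{j\le N}\cos\theta_j$. Expanding powers gives

$$\langle S^2\rangle=N,\qquad\langle S^4\rangle=3N^2-\tfrac32N,\qquad\langle S^6\rangle=\tfrac52N(6N^2-9N+4),$$

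$$\langle S^2\cos2\theta_1\rangle=\tfrac12,\qquad\langle S^4\cos2\theta_1\rangle=3N-2,$$

$$\langle 2S^2\cos\theta_1\cos\theta_2\rangle=2,\qquad\langle 2S^4\cos\theta_1\cos\theta_2\rangle=12(N-1).$$

By conjugation, reflection and permutation symmetry, the gradient at $\zeta_0$ is a real multiple of $S$. It vanishes when $\nu N-2I\langle S^4\rangle+3I^2\langle S^6\rangle=0$, which is (6). For real $v_1,v_2$,

$$Q(v_1+iv_2)=\langle(\nu-6IS^2+15I^2S^4)v_1^2\rangle+\langle(\nu-2IS^2+3I^2S^4)v_2^2\rangle .$$

The moments above give the following eigenvalues, in units of $I^2$.

| Mode | $v_1$ | $v_2$ |
|---|---|---|
| $S$ | $30\omega'$ | $0$ |
| $\cos\theta_i-\cos\theta_j$, $i,j\le N$ | $30\omega$ | $4N(6N-11+5\omega)$ |
| $\sin\theta_j$, $j\le N$ | $0$ | $8(3N-1)(N-2)+10(2N-1)\omega$ |
| inactive | $15(2-\omega)$ | $24N^2-62N+30+(20N-15)\omega$ |

The zeros correspond to the symmetries. For both planforms, all other eigenvalues are positive exactly when $\omega>0$ and $\omega'>0$. ∎

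**Remark.** As the amplitude grows from $0$, $\omega$ decreases from $+\infty$. The value $\omega=2N/(2N-1)$ is where $d\nu/dI=0$, so the window (7) opens at the saddle-node. It closes at an instability which makes the amplitudes unequal. For $N=2$ and orthogonal waves, the standing planform is the spot pattern of [11], and this is the behavior observed in the third bifurcation diagram there.

### 5.2. Stable solutions of the neural field equation

If $l=2\pi\sqrt n$, the critical wave vectors form the set

$$\mathcal S_n=n^{-1/2}\{\xi\in\mathbb Z^2:|\xi|^2=n\}=\{\pm\kappa_1,\dots,\pm\kappa_{N'}\}.$$

We say that $\mathcal S_n$ is *$\ell$-free* if there is no integer relation $\sum n_j\kappa_j=0$ with $0<\sum|n_j|\le\ell$.

**Theorem 2.** *Assume Hypothesis A. Let $l=2\pi\sqrt n$, where $\mathcal S_n$ is $6$-free, and choose any numbering and signs for the $\kappa_j$. Let $\zeta_0$ be one of the planforms (6), with $2\le N\le N'$ and $\omega$ as in (7). There are constants $b>0$ and $\mu$ such that, for all small $\eta>0$ and*

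$$s=\tfrac16-b\eta^2,\qquad\gamma s\lambda=1-\mu\eta^4,$$

*equation (1) has a stable stationary solution on the torus with activity*

$$a=\eta\,\big[\zeta_0(\kappa_1\cdot r+\theta_1,\dots,\kappa_N\cdot r+\theta_N)\big]+o(\eta)$$

*uniformly, for some phases $\theta_j=\theta_j(\eta)$. The conclusion persists in a neighborhood of these parameters, which depends on $\eta$.*

*Proof.* *Reduction.* The map $F$ is the $L^2$ gradient of $\mathcal E(a)=\int\!\int_0^aG-\frac12(\mathcal Wa,a)$. At $s=\frac16$ and $\gamma s\lambda=1$, the kernel of $1-\mathcal W$ is $[\mathcal K]$, with $\theta_j=\kappa_j\cdot r$. Let $\Pi$ be the orthogonal projection onto it. On the complement $1-\mathcal W\ge c_0$, and $1-\mathcal W$ is also invertible there in $L^\infty$ because $\mathcal W$ is compact.

For nearby parameters and small $u\in[\mathcal K]$, the implicit function theorem gives $v(u)\perp[\mathcal K]$, analytic in $u$, with $(1-\Pi)F(u+v(u))=0$. The reduced energy $\mathcal E_{\rm red}(u)=\mathcal E(u+v(u))$ has gradient $F(u+v(u))$.

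Let $a=u+v(u)$. Under Hypothesis A the function $G(a)=F(a)+\mathcal Wa$ is odd. The odd part of $a$ is therefore $a_o=f(G(a))$, where

$$f(x)=\frac{\mathrm{Sig}(x-\varepsilon)-\mathrm{Sig}(-x-\varepsilon)}{2s}=\frac{\sinh x}{1+2s(\cosh x-1)} .$$

Thus $F(a)=f^{-1}(a_o)-\mathcal Wa_o$. We have $f(x)=x+(\frac16-s)x^3+(\frac1{120}-\frac s4+s^2)x^5+\cdots$, so

$$f^{-1}(x)=x-b\eta^2x^3+\big(\tfrac1{180}+O(\eta^2)\big)x^5+O(x^7).$$

Replace $u$ by $\eta u$ with $u$ bounded. The equation $(1-\Pi)F=0$ gives $a_o=\eta u+O(\eta^5)$. Hence $F=\eta^5\Pi(\mu u-bu^3+u^5/180)+O(\eta^7)$, and

$$\eta^{-6}\mathcal E_{\rm red}(\eta u)=\int\Big(\frac\mu2u^2-\frac b4u^4+\frac{u^6}{1080}\Big)+O(\eta^2).$$

Now $\int[\zeta]^{2j}dc$ is a positive constant times $|\zeta|^{2j}$. Since $\mathcal S_n$ is $6$-free, the mean over $r$ equals the mean over independent angles. We can therefore choose $b>0$ and $\mu$ so that the leading term is a positive multiple of (5).

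*Existence.* By Proposition 1, the minimum of $\mathcal E_0$ over a small closed tube around the orbit of $\zeta_0$ is attained exactly on that orbit. For small $\eta$, the minimum of $\mathcal E_{\rm red}(\eta\,\cdot)$ over the tube is then attained at an interior point, at distance $o(1)$ from the orbit. This remains true after a sufficiently small change of all the parameters. We obtain a stationary solution $a_*$, which has the stated form after a rotation of the hue.

*Stability.* We use the Łojasiewicz–Simon argument [19, 1]. Write a function $a$ uniformly close to $a_*$ as $u+v(u)+z$, with $z\perp[\mathcal K]$. Uniform convexity of $\mathcal E$ in $z$ gives

$$\|z\|\le C\|F(a)\|,\qquad|\nabla\mathcal E_{\rm red}(u)|\le C\|F(a)\|,\qquad0\le\mathcal E(a)-\mathcal E_{\rm red}(u)\le C\|z\|^2 .$$

In particular $\mathcal E(a)\ge\mathcal E(a_*)$. Łojasiewicz's inequality for the analytic function $\mathcal E_{\rm red}$ now gives $(\mathcal E(a)-\mathcal E(a_*))^{1-\delta}\le C\|F(a)\|$ for some $\delta\in(0,\frac12]$.

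Along (2) we have $-\frac{d}{dt}\mathcal E\ge c_0\|F(a)\|\,\|\partial_ta\|$. As long as $a$ stays uniformly close to $a_*$, it follows that

$$\int\|\partial_ta\|\,dt\le C\big(\mathcal E(a(0))-\mathcal E(a_*)\big)^\delta .$$

Together with (3) for $q=2$ and a continuity argument, this proves stability. ∎

## 6. Stable planforms on the whole plane

Let $\kappa_1,\dots,\kappa_N$ be unit vectors, $N\ge3$. Write $n\cdot\kappa=\sum n_j\kappa_j$ and $|n|=\sum|n_j|$ for $n\in\mathbb Z^N$. We assume

$$|n\cdot\kappa|\ge c_0|n|^{-N-1}\ \text{ for }n\ne0,\qquad|n\cdot\kappa|\ne1\ \text{ for }|n|\ge2.\tag{8}$$

Almost every choice satisfies (8), see Appendix A. Let $q_1$ be the largest distance from a point of the unit circle to the set $\{\pm\kappa_j\}$. Let $q_2\le1$ be the smallest distance between two points of this set.

**Theorem 3.** *Assume Hypothesis B, (8) and $q_1<q_2$. For every sufficiently large $R$ there are a threshold $\varepsilon$, a number $\mu>0$, and intensities $I_j$ tending to $1$ as $R\to\infty$, with the following property. For all small $\eta>0$, put $k=1+\eta^3$ and define the gain by $\gamma s\,\hat w(k)h_1\lambda_*=1+\mu\eta^4$. Then (1) has a stationary solution on the plane with activity $U(k\kappa_1\cdot r,\dots,k\kappa_N\cdot r,c)$, where $U$ is analytic on $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ and*

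$$U(\theta,\cdot)=\eta^2\Big[\sum_j\sqrt{I_j}\,e^{i\theta_j}\Big]+O(\eta^3).$$

*This solution is stable, and every perturbation that is small enough in $L^2\cap L^\infty$ tends to $0$ uniformly as $t\to\infty$. The conclusion persists in a neighborhood of these parameters, which depends on $\eta$.*

We use the rescaled variable $x=kr$, so the wave vectors are the $\kappa_j$. The plane acts on $\mathbb T^N$ by $\theta_j\mapsto\theta_j+\kappa_j\cdot y$. This defines translations by $y\in\mathbb R^2$, convolutions, $\nabla$ and $\Delta$ on $\mathbb T^N$, and $e^{in\cdot\theta}$ has *frequency* $n\cdot\kappa$. Functions on $\mathbb T^N$ are also regarded as functions on the plane through $\theta_j=\kappa_j\cdot x$. We write $\partial_j=\partial/\partial\theta_j$, and define $\mathcal K$ as before with $N'=N$. Finally we put

$$M=1+\mu\eta^4-\mathcal W .$$

This operator vanishes on $[\mathcal K]$ for every $\eta$. Its value $M_0=1-W/\lambda$ at $\eta=0$ is bounded below by $c_0$ on even functions.

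### 6.1. The averaged energy

On even functions define $\Lambda=g_3-2g_2^2M_0^{-1}=s-\frac16-\frac12(1-4s)(M_0^{-1}-1)$. The role of (5) is now played by

$$\mathcal E_0(\zeta)=-\tfrac\mu2\langle|\zeta|^2\rangle+\tfrac14\big(\Lambda[\zeta]^2,[\zeta]^2\big).$$

For $n=0,2$ and $0\le t\le1$ let

$$\phi_n(t)=\big(tT_n(1-tT_n)^{-1}E^2,E^2\big),\qquad T_n=\frac{h_nW_m}{h_1\lambda_*}.$$

By Hypothesis B, $\phi_n'$ lies between two positive constants. Since $[\zeta]^2=\frac12E^2\big(|\zeta|^2+\mathrm{Re}(\zeta^2e^{-2i\varphi})\big)$,

$$\mathcal E_0(\zeta)=-\tfrac\mu2\langle|\zeta|^2\rangle-\tau\langle|\zeta|^4\rangle+\sum_\xi K_0(\xi)\big|\widehat{|\zeta|^2}(\xi)\big|^2+\sum_\xi K_2(\xi)\big|\widehat{\zeta^2}(\xi)\big|^2,\tag{9}$$

where, with $t=\hat w(\xi)/\hat w(1)$,

$$K_0=\tfrac{1-4s}{32}\big(\phi_0(1)-\phi_0(t)\big),\qquad K_2=\tfrac{1-4s}{64}\big(\phi_2(1)-\phi_2(t)\big),$$

$$\tau=\tfrac{1-4s}{64}\big(2\phi_0(1)+\phi_2(1)\big)-\tfrac3{32}\big(s-\tfrac16\big)\textstyle\int E^4 .$$

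The number $\tau$ is a decreasing affine function of $s$. It does not depend on $R$ and it vanishes at a point of $(\frac16,\frac14)$. For large $R$ we choose the threshold so that

$$\tau=R^{-q_1q_2}.$$

The functions $K_0,K_2\ge0$ are comparable to $1-\hat w(\xi)/\hat w(1)$, uniformly in $R$. By (4) this quantity is $R^{-|\xi|^2}+O(R^{-1}\log R)$ for $|\xi|\le2$. Hence, as $R\to\infty$,

$$K_n(0)\ge c_0,\qquad K_n(\xi)/\tau\to\infty\ \text{ for }|\xi|\le q_1,\qquad K_n(\xi)=o(\tau)\ \text{ for }q_2\le|\xi|\le2,\tag{10}$$

uniformly in $\xi$.

**Proposition 2.** *For large $R$ there are $\mu>0$ and $I_j=1+o(1)$ such that $\zeta_0=\sum\sqrt{I_j}e^{i\theta_j}$ has the following properties.*

1. *It is a critical point of $\mathcal E_0$ on $\mathcal K$. The Hessian is nonnegative and its kernel is the real span of the $ie^{i\theta_j}$.*
2. *For $\xi\ne\pm\kappa_j$, the coefficient of $|\hat v(\xi)|^2$ in the quadratic part of $\mathcal E_0(\zeta_0+v)$ is*
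$$d(\xi)=-2\tau+\sum_jI_j\big(2K_0(\xi-\kappa_j)+4K_2(\xi+\kappa_j)\big).$$
*This function is positive on the whole unit circle.*

*Proof.* For $\zeta\in\mathcal K$, the nonzero frequencies in (9) have modulus in $[q_2,2]$. On combinations of the $e^{i\theta_j}$ with squared moduli $I_j$, and with $p_1=\sum I_j$, (10) therefore gives

$$\mathcal E_0=-\tfrac\mu2p_1+(K_0(0)-2\tau)p_1^2+\tau\,I^TgI,$$

where $g$ is symmetric and $g=\mathrm{Id}+o(1)$. This is a strictly convex function of $I$. Its gradient vanishes if we take

$$I=g^{-1}\mathbf 1,\qquad\tfrac\mu2=2(K_0(0)-2\tau)p_1+2\tau .$$

As in Proposition 1, the modes $v=\sum v_je^{-i\theta_j}$ decouple by symmetry. By (9) their quadratic form is

$$\sum_j(4I_j-2)\tau|v_j|^2+4(K_2(0)-\tau)\Big|\sum_j\sqrt{I_j}\,v_j\Big|^2+o(\tau)\sum_j|v_j|^2,$$

which is positive definite. This proves 1.

The four terms of (9) contribute to $d(\xi)$, respectively,

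$$-\tfrac\mu2,\qquad-4\tau p_1,\qquad2K_0(0)p_1+2\sum I_jK_0(\xi-\kappa_j),\qquad4\sum I_jK_2(\xi+\kappa_j).$$

Their sum is the stated formula. Every unit vector lies within $q_1$ of some $\pm\kappa_j$, so $d>0$ on the unit circle by (10). ∎

From now on $R$ is fixed and $\eta\to0$. We put $u_0=[\zeta_0]$, $X_j=[e^{i\theta_j}]$ and $Y_j=\partial_jX_j=[ie^{i\theta_j}]$.

### 6.2. Approximate solutions

Let $p=3N+6$. For a function on the strip $\max_j|\mathrm{Im}\,\theta_j|<\sigma$, holomorphic with values in $C(\Omega_c)$, let $\|\cdot\|_\sigma$ be the supremum norm of its derivatives of order at most $p$.

**Proposition 3.** *For every $L$ and all small $\eta$ there is a real trigonometric polynomial $U_L=\eta^2u+\eta^4v$ with $\|F(U_L)\|_1\le\eta^L$. In the norm $\|\cdot\|_1$,*

$$u=\sum_j\alpha_jX_j=u_0+O(\eta),\qquad v=-g_2M_0^{-1}u_0^2+O(\eta),$$

*and the odd part of $v$ is $O(\eta^2)$.*

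*Proof.* We work with real trigonometric polynomials in $(\theta,\varphi)$, with coefficients in $C[0,1]$, that are invariant under $(\theta,\varphi)\mapsto(\theta+\vartheta\mathbf 1,\varphi+\vartheta)$ and $(\theta,\varphi)\mapsto(-\theta,-\varphi)$. On this algebra the projection $\Pi$ onto $[\mathcal K]$ has range $\mathrm{span}(X_j)$. The operator $M_0$ is bijective on the kernel of $\Pi$, by the second condition in (8) and the Fredholm alternative on each Fourier mode.

For $\Pi u=u$ and $\Pi v=0$, the equation $F(\eta^2u+\eta^4v)=0$ is equivalent to

$$Mv+g_2u^2+O(\eta^2)=0,\qquad\Pi(-\mu u+2g_2uv+g_3u^3)+O(\eta^2)=0 .$$

The left sides are power series in $\eta$ whose coefficients are polynomial in $(u,v)$. At $\eta=0$, eliminating $v$ leaves $\Pi(-\mu u+u\Lambda u^2)=0$, which is the equation for critical points of $\mathcal E_0$. By Proposition 2, $u_0$ is a nondegenerate solution in $\mathrm{span}(X_j)$.

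The linearized system is therefore bijective, and we can solve order by order. Since $u^2$ is even, the first equation shows that the odd part of $v$ starts at order $\eta^2$. Truncating at a high enough order gives $U_L$. ∎

Below, constants do not depend on $L$, provided $\eta$ is small in terms of $L$.

### 6.3. The Hessian in phase variables

The Hessian $H=G'(U)-\mathcal W$ at a solution has no spectral gap, because slow modulations of the $N$ phases cost little energy. We treat these modulations as separate variables. In this subsection $\Omega$ is either $\mathbb T^N$ or $\mathbb R^2$, and the proofs are the same in both cases.

Let $\rho=\eta^{2/3}$, and let $\mathcal L$ be the space of real functions in $L^2(\Omega)$ with frequencies in $|\xi|<\rho$. The map

$$(\psi,A)\mapsto\psi\cdot Y+A\cdot X=\Big[\sum_j(A_j+i\psi_j)e^{i\theta_j}\Big]$$

is an isometry from $\mathcal L^{2N}$ into $L^2(\Omega\times\Omega_c)$. Its range consists of the $[\chi]$ such that the frequencies of $\chi$ lie within $\rho$ of $\{\kappa_j\}$. Let $\mathcal H$ be the orthogonal complement of the range. Both $\mathcal L$ and $\mathcal H$ are translation invariant. For $\mathbf x=(\psi,A,z^\sharp)\in\mathcal L^{2N}\times\mathcal H$ put

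$$z=A\cdot X+z^\sharp,\qquad T\mathbf x=\psi\cdot Z+z,\qquad Z_j=\frac{\partial_jU}{\eta^2\alpha_j},$$

$$|\mathbf x|^2=\|\nabla\psi\|^2+\|A\|^2+\|z^\sharp\|^2 .$$

For $U=U_L$ we have $Z=Y+O(\eta^2)$, so $T$ is close to a unitary map for the $L^2$ norm $\|\mathbf x\|$.

We shall also use complex functions $(U,X)$ in a small fixed $C^p$ neighborhood of $(0,X)$. The spaces are then complexified and the products are extended bilinearly.

**Proposition 4.** *There is a decomposition $(HT\mathbf x,T\mathbf x')=B(\mathbf x,\mathbf x')+\widetilde B(\mathbf x,\mathbf x')$ with*

$$|\widetilde B(\mathbf x,\mathbf x')|\le\eta^{-C}\|F(U)\|_{C^p}\|\mathbf x\|\,\|\mathbf x'\| .$$

*The form $B$ is bounded for $|\cdot|$. It depends holomorphically on $(U,X)\in C^p$, with Lipschitz constant at most $\eta^{-C}$. On $\mathbb T^N$ it is unchanged when $U,X,\mathbf x,\mathbf x'$ are translated simultaneously.*

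*Proof.* Write $\mathcal W=w*W_c$, where the scalar kernel satisfies $w(-y)=w(y)$. We sum over repeated indices. We have $H(\psi\cdot Z)=\psi_iHZ_i-\mathcal C\psi$, where

$$\mathcal C\psi(x)=\int w(y)\big(\psi_i(x+y)-\psi_i(x)\big)\,W_cZ_i(x+y)\,dy .$$

Since $HZ_i=\partial_iF(U)/(\eta^2\alpha_i)$, all terms containing $HZ_i$ can be put in $\widetilde B$. Also $\|\mathcal C\psi\|\le C\|Z\|_\infty\|\nabla\psi\|$. It remains to treat $(\mathcal C\psi,\psi'\cdot Z)$, in which $\psi'$ appears without a derivative.

Let $\Gamma_{ij}(x,y)=(W_cZ_i(x+y),Z_j(x))_c$. Write $\psi_i(x+y)-\psi_i(x)=\int_0^1y\cdot\nabla\psi_i(x+ty)\,dt$, and add and subtract $\psi'_j(x+ty)$. This gives

$$(\mathcal C\psi,\psi'\cdot Z)=\int_\Omega(J_{ij}\cdot\nabla\psi_i)\,\psi_j'-\mathfrak b_1(\psi,\psi'),$$

where

$$J_{ij}(x)=\iint_0^1w(y)\,y\,\Gamma_{ij}(x-ty,y)\,dt\,dy,$$

$$\mathfrak b_1=\int_\Omega\iint_0^1w(y)\,y\cdot\nabla\psi_i(x+ty)\,\big(\psi'_j(x+ty)-\psi'_j(x)\big)\Gamma_{ij}(x,y)\,dt\,dy\,dx .$$

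Clearly $|\mathfrak b_1|\le C\|\Gamma\|_\infty\|\nabla\psi\|\|\nabla\psi'\|$.

The field $J_{ij}$ is almost divergence free. Indeed $\Gamma_{ij}(x-y,y)=\Gamma_{ji}(x,-y)$, so

$$\nabla\cdot J_{ij}=\int w(y)\big(\Gamma_{ij}(x,y)-\Gamma_{ij}(x-y,y)\big)dy=(Z_i,HZ_j)_c-(HZ_i,Z_j)_c .$$

It also has mean zero on $\mathbb T^N$. Integration by parts in $\theta$ shows that the mean of $\Gamma_{ij}(\cdot,y)$ is symmetric in $i,j$. By the identity above, this mean is then invariant under $y\mapsto-y$.

By (8), $\|\Delta^{-1}f\|_{C^1}\le C\|f\|_{C^{p-2}}$ for $f$ of mean zero on $\mathbb T^N$. We can thus write

$$J_{ij}=\nabla^\perp\Phi_{ij}+\nabla\Delta^{-1}(\nabla\cdot J_{ij}),\qquad\Phi_{ij}=\Delta^{-1}(\nabla^\perp\cdot J_{ij}).$$

The second term is bounded by $\eta^{-C}\|F(U)\|_{C^p}$ and goes into $\widetilde B$, since $\|\nabla\psi\|\le\|\psi\|$. We integrate the first by parts. The result is

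$$B=\mathfrak b(\psi,\psi')-(\mathcal C\psi,z')-(z,\mathcal C\psi')+(Hz,z'),\qquad\mathfrak b=\mathfrak b_1+\int_\Omega\Phi_{ij}\nabla\psi_i\cdot\nabla^\perp\psi'_j .\tag{11}$$

The stated properties can be read from this formula. ∎

**Proposition 5.** *For $U=U_L$ and small $\eta$, $B(\mathbf x,\mathbf x)\ge c_0\eta^4|\mathbf x|^2$ for all real $\mathbf x$.*

*Proof.* *Step 1: leading terms.* Split $z=z_o+\eta^2\tilde z$ into odd and even parts, and put $v_o=\psi\cdot Y+z_o$. The even part of $Z-Y$ is $O(\eta^2)$ and its odd part is $O(\eta^4)$. By parity, replacing $Z$ by $Y$ changes $\Gamma$ by $O(\eta^4)$ in $C^{p-1}$. It therefore changes the first three terms of (11) by at most

$$C\eta^4\|\nabla\psi\|\big(\|\nabla\psi\|+\|z_o\|+\|\tilde z\|\big).$$

Now apply the computation of Proposition 4 with $G(a)$ replaced by $(1+\mu\eta^4)a$ and $U$ by $\eta^2u$. In that case $F=0$, $H=M$ and $Z=Y$. Hence these three terms with $Z=Y$, added to $(Mz_o,z_o)$, equal $(Mv_o,v_o)$.

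Next, $H=M+2g_2\eta^2u+\eta^4(-\mu-2g_2^2M_0^{-1}u_0^2+3g_3u_0^2)+O(\eta^5)$. We complete the square with $\hat z=\tilde z+2g_2M_0^{-1}(u_0z_o)$ and find

$$(Hz,z)=(Mz_o,z_o)+\eta^4\big((M_0\hat z,\hat z)+(\mathcal Pz_o,z_o)\big)+O(\eta^5)\big(\|z_o\|^2+\|\hat z\|^2\big).$$

Here $\mathcal Pz=-\mu z+(\Lambda u_0^2)z+2u_0\Lambda(u_0z)$ is the Hessian of $\mathcal E_0$. It is a bounded operator independent of $\eta$. By Young's inequality,

$$B\ge(Mv_o,v_o)+\eta^4(\mathcal Pz_o,z_o)+c_0\eta^4\|\hat z\|^2-C\eta^{7/2}\|\nabla\psi\|^2-C\eta^{9/2}\|z_o\|^2.\tag{12}$$

We split $z_o=z_1+z_2+z_3$ orthogonally. The first piece is

$$z_1=\Big[\sum_j\big(A_je^{i\theta_j}+A_j'e^{-i\theta_j}\big)\Big],\qquad A'_j\in\mathcal L+i\mathcal L,$$

with frequencies in the $2N$ discs of radius $\rho$ around the $\pm\kappa_j$. The second is $z_2=[\chi]$, where $\chi$ has frequencies in the annulus $\big||\xi|-1\big|<\eta^{3/2}$ and outside these discs. The third is the remainder.

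*Step 2: the operator $M$.* On the top eigenspace of $W_c$, the symbol of $M$ is $m(|\xi|^2)$, where

$$m(t)=(1+\mu\eta^4)\big(1-\hat w(k\sqrt t)/\hat w(k)\big).$$

On the other colors $M\ge c_0$. Since $k=1+\eta^3$, we have $m\ge-C\eta^6$ everywhere and $m\ge c_0\eta^3$ outside the annulus. Near $t=1$,

$$m(t)\ge D(t-1)+c_0(t-1)^2,\qquad D=m'(1)\asymp\eta^3 .$$

On a function $fe^{i\theta_j}$ with $f=A_j+i\psi_j$, the symbol $|\xi|^2-1$ acts as $L_jf=-2i\kappa_j\cdot\nabla f-\Delta f$. Put $\beta=\mathrm{Re}\,L_jf=2\kappa_j\cdot\nabla\psi_j-\Delta A_j$. Integration by parts gives

$$\int\bar f\,L_jf=\|\nabla\psi_j\|^2-\|\nabla A_j\|^2+2(\beta,A_j).$$

The contribution of $fe^{i\theta_j}$ to $(Mv_o,v_o)$ is therefore at least

$$D\int\bar fL_jf+c_0\|\beta\|^2\ \ge\ D\|\nabla\psi_j\|^2-(D\rho^2+D^2/c_0)\|A_j\|^2 .$$

Since $D\rho^2+D^2=o(\eta^4)$, we obtain

$$(Mv_o,v_o)\ge c_0\eta^3\big(\|\nabla\psi\|^2+\|z_3\|^2\big)-o(\eta^4)\big(\|z_1\|^2+\|z_2\|^2\big).\tag{13}$$

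*Step 3: the operator $\mathcal P$.* This operator shifts frequencies only by vectors $\kappa+\kappa'$ with $\kappa,\kappa'\in\{\pm\kappa_j\}$. By (8), such a shift sends each disc either onto a disc or to a fixed distance from the unit circle. Hence $(\mathcal Pz_1,z_2)=0$.

Suppose that $\xi$ and $\xi+\kappa+\kappa'$ both lie in the annulus, with $\kappa+\kappa'\ne0$. These conditions determine, up to $O(\eta^{3/2})$, the component of $\xi$ along $\kappa+\kappa'$ and the square of its transverse component. So $\xi$ is within $C\eta^{3/4}<\rho$ of $-\kappa$ or $-\kappa'$, and it lies in a disc. Thus only diagonal terms contribute to $(\mathcal Pz_2,z_2)$. Their symbol is $2d(\xi)$, and Proposition 2 gives $(\mathcal Pz_2,z_2)\ge c_0\|z_2\|^2$.

In $(\mathcal Pz_1,z_1)$ we may pull the amplitudes $A,A'$ out of $\Lambda$ at the cost of $O(\rho)\|z_1\|^2$, because the symbol of $\Lambda$ is Lipschitz. A product of two amplitudes has frequencies smaller than $2\rho$. Its integral against $e^{in\cdot\theta}$ therefore vanishes for $0<|n|\le4$. What remains is the integral over $\Omega$ of the Hessian of $\mathcal E_0$ on $\mathcal K$, evaluated at $(A(x),A'(x))$. As $A$ is real, this vector is orthogonal to the kernel of the Hessian. So $(\mathcal Pz_1,z_1)\ge c_0\|z_1\|^2$.

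Since $\mathcal P$ is bounded, we conclude that

$$(\mathcal Pz_o,z_o)\ge c_0\big(\|z_1\|^2+\|z_2\|^2\big)-C\|z_3\|^2 .$$

Inserting this and (13) in (12) proves the proposition. ∎

### 6.4. Existence

We correct $U_L$ by a Newton scheme in the spirit of Moser [16].

**Proposition 6.** *If $L$ is large and $\eta$ is small, there is a real analytic $U=U_L+O(\eta^4)$ with $F(U)=0$. For this $U$ the map $T$ is invertible and $B\ge c_0\eta^4|\mathbf x|^2$, both on $\mathbb T^N$ and on the plane. The same holds if the parameters are changed by at most $\eta^{L+1}$.*

*Proof.* By Propositions 4 and 5 there is $C_1\ge4$ with the following property. If a complex pair is within $\eta^{C_1}$ of $(U_L,X)$ in $C^p$, then $\|T^{-1}\|\le2$, and $B$ is invertible with inverse $O(\eta^{-4})$ on the completion for $|\cdot|$. If the pair is real, $B$ is coercive. On $\mathbb T^N$ the completion is taken with $\psi$ of mean zero.

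Let $\sigma_0=\eta^{C_1+1}$. Suppose that $U$ is real, $\sigma_0/2\le\sigma\le\sigma_0$ and $\|U-U_L\|_\sigma\le\sigma_0$. Put $\epsilon=\|F(U)\|_\sigma$. For $\vartheta\in\mathbb C^N$ with $\max|\vartheta_j|<\sigma$, the translate $(U^\vartheta,X^\vartheta)$ lies in the neighborhood above. We denote the corresponding objects by $B^\vartheta,T^\vartheta$, and solve on $\mathbb T^N$

$$B^\vartheta(\mathbf x^\vartheta,\mathbf x')=-\big(F(U^\vartheta),T^\vartheta\mathbf x'\big)\quad\text{for all }\mathbf x'.\tag{14}$$

We have $(F(U^\vartheta),\partial_jU^\vartheta)=0$, because $G(U)\partial_jU$ is a derivative and $\mathcal W$ is symmetric and commutes with $\partial_j$. Both sides of (14) thus vanish on constant $\psi'$. By (8) the right side is bounded by $\eta^{-C}\epsilon|\mathbf x'|$. So (14) has a unique solution. It is holomorphic in $\vartheta$ and satisfies $|\mathbf x^\vartheta|\le\eta^{-C}\epsilon$.

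For real $\vartheta$, uniqueness shows that $\mathbf x^\vartheta$ is the translate of $\mathbf x^0$. Hence $\hat{\mathbf x}^\vartheta(n)=e^{in\cdot\vartheta}\hat{\mathbf x}^0(n)$ for complex $\vartheta$ as well. Using (8) again,

$$\|\hat{\mathbf x}^0(n)\|\le\eta^{-C}(1+|n|)^{N+1}e^{-\sigma|n|}\epsilon .$$

Let $0<\delta\le\sigma_0/8$. The function $v=T\mathbf x^0$ is then holomorphic in the strip of width $\sigma-\delta$, with values in $L^2(\Omega_c)$, and is bounded there by $(\eta\delta)^{-C}\epsilon$.

The residual $\tilde F=Hv+F(U)$ satisfies $(\tilde F^\vartheta,T^\vartheta\mathbf x')=\widetilde B^\vartheta(\mathbf x^\vartheta,\mathbf x')$ for all $\mathbf x'$. Since $T^\vartheta$ is invertible, $\|\tilde F^\vartheta\|\le(\eta\delta)^{-C}\epsilon^2$ for $\max|\vartheta_j|<\sigma-\delta$. Summing Fourier series, we get bounds of the same form for $v$, $\tilde F$ and their derivatives of order at most $p$ on the strip of width $\sigma-2\delta$, in the norm of $L^2(\Omega_c)$.

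To obtain uniform bounds in color, put

$$v'=\frac{\mathcal Wv-F(U)}{G'(U)}=v-\frac{\tilde F}{G'(U)},\qquad\text{so that}\qquad Hv'+F(U)=\mathcal W\frac{\tilde F}{G'(U)} .$$

The operator $W_c$ maps $L^2(\Omega_c)$ to $C(\Omega_c)$. With Taylor's formula this gives

$$\|v'\|_{\sigma-2\delta}\le(\eta\delta)^{-C}\epsilon,\qquad\|F(U+v')\|_{\sigma-2\delta}\le(\eta\delta)^{-C}\epsilon^2,$$

the second bound holding as long as $v'$ is small.

We iterate from $U_L$ and $\sigma_0$, with $\delta_i=2^{-i-3}\sigma_0$. Then $\epsilon_{i+1}\le\eta^{-C_2}2^{C_2i}\epsilon_i^2$, with $C_2$ independent of $L$. The numbers $\epsilon_i'=\eta^{-C_2}2^{C_2(i+1)}\epsilon_i$ bound the corrections and satisfy $\epsilon'_{i+1}\le(\epsilon'_i)^2$. If $L>C_1+C_2+1$, their sum is smaller than $\sigma_0$. The iteration is therefore well defined and converges on the strip of width $\sigma_0/2$.

A change of the parameters by $\eta^{L+1}$ changes $F(U_L)$ by $O(\eta^{L+1})$ and $B$ by $O(\eta^{L-C})$. For large $L$ it does not affect the argument. ∎

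### 6.5. Nonlinear stability

We now fix $\eta$, and constants may depend on it. Let $a_*$ be the solution on the plane given by Proposition 6, and write $\|v\|_*=\|v\|+\|v\|_\infty$.

**Proposition 7.** *If $v=T\mathbf x$ and $\|v\|_*$ is small, then*

$$(F(a_*+v),v)\ge c_0|\mathbf x|^2,\qquad\|v\|_{L^4}^4\le C\|v\|_*^2|\mathbf x|^2 .$$

*Proof.* Since $\psi$ has bounded frequencies, $\|\psi\|_\infty\le C\|\psi\|\le C\|v\|$. Hence $\|z\|_*\le C\|v\|_*$. Ladyzhenskaya's inequality $\|\psi\|_{L^4}^2\le C\|\psi\|\|\nabla\psi\|$ in the plane gives

$$\|\psi\|_{L^4}^2+\|z\|_{L^4}^2\le C\|v\|_*|\mathbf x|.\tag{15}$$

This proves the second claim. Since $F(U)=0$, we have $\widetilde B=0$ and

$$(F(a_*+v),v)=B(\mathbf x,\mathbf x)+\tfrac12\int G''(a_*)v^3+O(\|v\|_{L^4}^4).$$

By (15), the cubic terms containing a factor $z$ are $O(\|v\|_*|\mathbf x|^2)$. The others have the form $\int t_{ijk}\psi_i\psi_j\psi_k\,dx$, with $t_{ijk}=(G''(U)Z_iZ_j,Z_k)_c$.

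Differentiating $F(U)=0$ gives $H\partial_kU=0$ and $G''(U)\partial_iU\partial_jU=-H\partial_i\partial_jU$. So $t_{ijk}$ has mean zero on $\mathbb T^N$. By (8) it is the divergence of the bounded field $\nabla\Delta^{-1}t_{ijk}$. After an integration by parts, these terms are bounded by

$$C\|\nabla\psi\|\|\psi\|_{L^4}^2\le C\|v\|_*|\mathbf x|^2 .$$

For small $\|v\|_*$, the coercivity of $B$ absorbs all the errors. ∎

*Proof of Theorem 3.* Existence is Proposition 6. For a solution $a=a_*+v$ of (2), consider

$$\mathcal D=\int_{\mathbb R^2\times\Omega_c}\int_{a_*}^{a}(b-a_*)G'(b)\,db .$$

As long as $\|v\|_*$ is small, $\mathcal D$ is comparable to $\|v\|^2$ and

$$\frac{d\mathcal D}{dt}=-(F(a),v)\le-c_0|\mathbf x|^2 .$$

Thus $\|v(t)\|\le C\|v(0)\|$, and (3) gives $\|v(t)\|_*\le C\|v(0)\|_*$. By continuity this holds for all times if $\|v(0)\|_*$ is small, which proves stability. Moreover $\int_0^\infty\|v\|_{L^4}^4\,dt<\infty$ by Proposition 7. Then (3) with $q=4$ shows that $\|V(t)-V_*\|_\infty\to0$. ∎

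## 7. Examples of planforms: random waves and nested contours

We now let the number of waves grow. Theorem 2 gives no control on the phases. We get around this by moving the observation point, following an idea of Bourgain [4].

*Proof of Theorem 1.* In case (a), Appendix A provides an $(m+6)$-free set $\mathcal S_n$ with $2N=2^{m+2}$ points, as close as we wish to the vertices of a regular polygon. Number them cyclically from $0$ to $2N-1$. Keep the even indices below $N$ and the odd indices above $N$. This selects one vector from each opposite pair. We apply Theorem 2 to the rotating planform with $\omega=1$.

In case (b), let $N=2m+1$ and choose $\kappa_j$ satisfying (8) close to $e^{2\pi ij/N}$. The set $\{\pm\kappa_j\}$ is close to a regular polygon, so $q_1<q_2$. We apply Theorem 3 with $R$ so large that $|I_j-1|\le1/m$.

In both cases we can arrange that the $\kappa_j$ become equidistributed on the circle as $m\to\infty$. We take $\eta$ so small that $\|V_m\|_\infty\le1/m$ and that, for a suitable $\delta_m$, the function $\delta_m^{-1}V_m-[\zeta_m]$ and its gradient are bounded by $1/m$. Here

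$$\zeta_m(r)=N^{-1/2}\sum_{j=1}^N\alpha_je^{i(k\kappa_j\cdot r+\theta_j)},\qquad\max_j|\alpha_j-1|\to0,\qquad k\to1 .$$

Let $r_0$ be a random point. In case (b) the angles $k\kappa_j\cdot r_0$ are independent and uniform, by (8) and Weyl's theorem. In case (a) the variables $e^{\pm i\kappa_j\cdot r_0}$ have the same joint moments up to order $m$ as if the angles were independent and uniform.

For independent angles, the covariance of $\zeta_m(r_0+\cdot)$ tends to $J_0(|r-r'|)$ and the second moments without conjugation vanish. The cumulants of order $j\ge3$ are $O(N^{1-j/2})$. By the method of moments, the finite-dimensional laws converge to those of $\zeta_B$ in both cases. Every derivative of $\zeta_m$ has a bounded second moment, so the laws are tight in $C^1_{\rm loc}$ by Sobolev's inequality. This proves statement 1.

The support of the law of $\zeta_B$ is the closure of its Cameron–Martin space, which consists of the functions

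$$\int_{|\kappa|=1}e^{i\kappa\cdot r}f(\kappa)\,d\kappa,\qquad f\in L^2 .$$

This space contains the functions $J_n(|r|)e^{in\arg r}$. Every solution of $\Delta\zeta+\zeta=0$ on the plane is a limit in $C^1_{\rm loc}$ of their combinations, by its Fourier series in $\arg r$. Hence every open neighborhood of a neutral mode has positive probability for $[\zeta_B]$. Statement 2 follows from the portmanteau theorem, applied first to growing discs and then as $m\to\infty$. ∎

The zero set of the opponent channel $O_m(r)=(V_m(r,\cdot),[1])_c$ separates the regions dominated by the hue $0$ from those dominated by its opponent.

**Corollary.** *In both situations of Theorem 1, prescribe any finite family of disjoint simple closed curves in the plane. For all large $m$, the zero set of $O_m$ contains closed curves nested in the same way.*

*Proof.* Every finite nesting occurs with positive probability among the nodal curves of the real monochromatic random wave in the plane [18, 7]. It is therefore realized by regular nodal curves of some real solution $\zeta$ of the Helmholtz equation. Such curves persist under perturbations that are small in $C^1$. Apply Theorem 1 to $[\zeta]$. ∎

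## 8. Conclusion

In the two situations of Theorem 1, stability places no restriction on the local shape of a small hallucination beyond the linear theory. The planforms given by the EBL are then far from exhausting the stable shapes. Any explanation of the small number of reported forms within this model must also use the values of the parameters or the sizes of the basins of attraction.

The closest earlier work is that of Wolf and his collaborators on orientation maps [21, 14]. They introduced the rotating planforms under the name of essentially complex planforms, studied their stability in the cubic amplitude equations of a model with long-range interactions, and considered their Gaussian limit. The energy (9) has the same structure as theirs. The idea that states with many waves may be preferred also appears in [17]. Our statements concern exact solutions of (1) and its full dynamics. The mechanism of Theorem 2 is a different one: it uses a fixed kernel and rests on color opponency, which cancels the quadratic terms at every threshold.

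Quasiperiodic solutions of the Swift–Hohenberg equation were constructed approximately in [13] and exactly in [5], without a proof of stability. Time-dependent ones are studied in [15]. Enciso and Peralta-Salas [9] used solutions of the Helmholtz equation to prescribe level sets of solutions of a nonlinear equation, again without stability.

The result has limits.

- The parameter sets are open but small, and we do not estimate them or the basins of attraction.
- The solutions of Theorem 2 are proved stable only on their torus, and we make no claim about perturbations of other periods.
- Theorem 3 needs no periodicity, but the surround must widen as $N$ grows.
- The color parameters simulated in [11] give slightly negative $h_0$ and $h_2$, so they satisfy neither hypothesis. The agreement noted in Section 5.1 is qualitative.

We do not know whether Theorem 1 can hold on the whole plane with a single fixed connectivity.

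## Appendix A. Choice of the wave vectors

**Proposition 8.** *For all $m,\ell\ge1$ there is an $\ell$-free set $\mathcal S_n$ with $2^{m+2}$ points, arbitrarily close to the vertices of a regular polygon.*

*Proof.* By Hecke's theorem [12], every open sector contains infinitely many Gaussian primes. Choose such primes $\pi_1,\dots,\pi_m$ with $\arg\pi_j$ close to $2^{-j-2}\pi$ and $|\pi_j|>\ell\,|\pi_1\cdots\pi_{j-1}|$. Let $n=|\pi_1\cdots\pi_m|^2$.

The Gaussian integers of norm $n$ are the products of a unit and of one factor from each pair $\{\pi_j,\bar\pi_j\}$. Their arguments are close to the numbers $\frac\pi2q+\sum_j\pm2^{-j-2}\pi$, $q=0,1,2,3$, which are equally spaced.

We show by induction on $m$ that a vanishing sum of at most $\ell$ of these integers splits into opposite pairs (compare [3]). This is clear for $m=0$. In general the sum can be written $\pi_mS+\bar\pi_mS'$, where $S,S'$ are sums at level $m-1$. The prime $\pi_m$ divides $S'$, and $|S'|<|\pi_m|$. So $S'=0$ and then $S=0$, and the induction hypothesis applies to both. ∎

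**Proposition 9.** *Almost every $N$-tuple of unit vectors satisfies (8).*

*Proof.* Fix $n\ne0$ and vary one $\kappa_j$ with $n_j\ne0$. The point $n\cdot\kappa$ describes a circle of radius at least $1$, so the set where $|n\cdot\kappa|<\delta$ has measure at most $C\delta$. Since $\sum_{n\neq0}|n|^{-N-1}<\infty$, the first condition holds almost everywhere for some $c_0>0$.

If $|n|\ge2$, the analytic function $|n\cdot\kappa|^2$ has mean $\sum n_j^2\ge2$. It therefore equals $1$ only on a null set. ∎
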